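# A short proof for the exact solution of rank-constrained semidefinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Naldi proved that the minimizers of a generic rank-constrained semidefinite program lie in a finite set that can be computed exactly, in time essentially quadratic in a Bézout bound. We give a shorter proof. One block of Lagrange multipliers is solved for by hand, which leaves a square polynomial system with the cost vector as a constant term. For generic data, all complex zeros of this system are nonsingular, so no localization and no count of fiber dimensions is needed. The system defines the same finite set as Naldi's algorithm. Its Bézout bound is a single product and never exceeds the original one.

## 1. Introduction

### 1.1. Problem statement

Let $A(x)=A_0+x_1A_1+\dots+x_nA_n$, with $n\ge1$, be a pencil of rational symmetric $m\times m$ matrices. For $c\in\mathbb Q^n$ and $0\le r\le m$, consider
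$$
(\mathrm{SDP})_r\qquad \inf_{x\in\mathbb R^n}\ c^Tx\quad\text{s.t.}\quad A(x)\succeq0,\quad \operatorname{rank}A(x)\le r .
$$
The task is to compute a finite set $S\subset\mathbb C^n$ containing every minimizer. It is encoded by a *rational parametrization*: polynomials $q,q_0,\dots,q_n\in\mathbb Q[t]$, with $q$ squarefree and coprime to $q_0$, such that
$$
S=\{(q_1(t)/q_0(t),\dots,q_n(t)/q_0(t)) : q(t)=0\}.
$$

For a rank $p\in\{0,\dots,m\}$ put
$$
\kappa_p=\binom{m-p+1}{2},\qquad \gamma_p=p(m-p)+\kappa_p,
$$
$$
\theta_p=\sum_j\binom{\gamma_p}{n-j}\binom{n-1}{\kappa_p-1+j}\binom{p(m-p)}{j}.
$$
Naldi (2018) writes $c_p$ and $\theta(m,n,p)$ for the last two numbers. The main result of that paper (Theorem 8, Proposition 9 and Theorem 11) concerns $A$ in a non-empty Zariski open set, and $c$ in a non-empty Zariski open set depending on $A$. It has three parts.

1. An exact algorithm returns a rational parametrization of a finite set containing all minimizers of $(\mathrm{SDP})_r$.
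2. The output satisfies $\deg q\le\sum_{p\le r}\binom mp\theta_p$.
3. With a probabilistic solver, the number of operations in $\mathbb Q$ is $O\big(\sum_{p\le r}\binom mp\,(np(m-p)\gamma_p)^5\,\theta_p^2\big)$.

In the term $p=0$ of part 3, the factor $p$ has to be read as $1$, since the linear system $A(x)=0$ must still be solved.

### 1.2. Contribution

We prove all three parts from the equations
$$
A(x)K=0,\qquad \operatorname{tr}(A_iKTK^T)=c_i\quad(i=1,\dots,n),
$$
where $K$ is an $m\times(m-p)$ matrix containing an identity block and $T$ is symmetric. The proof also improves the bounds. The number $\theta_p$ is replaced by
$$
\eta_p=2^{\,n-\kappa_p}\binom{n-1}{\kappa_p-1}\binom{\gamma_p}{n}\le\theta_p ,
$$
where $\eta_p=0$ unless $\kappa_p\le n\le\gamma_p$. The fifth power in part 3 is replaced by $n^4m^2\gamma_p^5$.

The tools are weak transversality, the Lagrange multiplier rule, the multihomogeneous Bézout bound and general routines for zero-dimensional systems. No result on semidefinite programs or determinantal varieties is assumed.

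### 1.3. Motivations

Most of the work in the original proof goes into the Lagrange system of the constraint $A(x)K=0$, which is controlled only where $A(x)$ has rank exactly $p$. That proof localizes at each $p\times p$ minor and rewrites the equations with Schur complements. It then treats a Jacobian matrix with $\binom{m-p}{2}$ rank defects, and removes the excess dimension by the theorem on the dimension of fibers. The cost estimate needs a further lemma on a homotopy curve, whose proof is omitted.

At a minimizer of rank $p$, however, the matrix of multipliers can be taken of the form $KT$. We impose this form *before* applying transversality. Finiteness then follows from one block triangular Jacobian matrix, with no condition on the rank. The degrees of the output and of the homotopy curve are read off from the binomial theorem.

### 1.4. Previous work

Henrion et al. (2016) introduced the classical incidence varieties $A(x)K=0$ into exact algorithms for linear matrix inequalities. Proposition 1 below is their regularity statement, proved by their method. Theorem 3 is Theorem 5 of Naldi (2018). Its proof keeps only the eigenvalue argument found there, which also appears in direct form in Kolmogorov et al. (2024, Lemma 3.1).

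Later versions of the finiteness argument retain the restriction on the rank. Henrion et al. (2018, Proposition 6) treat the solutions of exact rank and refer back to Naldi's proof. Naldi et al. (2025, Proposition 3.2) saturate by the locus of lower rank.

With $X=KTK^T$, our equations are the usual complementarity equations $A(x)X=0$, $\operatorname{tr}(A_iX)=c_i$. Nie et al. (2010, Lemma 6 and Theorem 7) study them through a bundle over the Grassmannian, and prove generic finiteness and reducedness by Bertini's theorem. Our $K$ and $T$ are chart coordinates for their construction. Deriving generic nondegeneracy from Sard's theorem goes back at least to Spingarn and Rockafellar (1979); for semidefinite programs, see Alizadeh et al. (1997). What we add is the observation that a square system in these coordinates gives correctness, degree and complexity together.

### 1.5. Outline of main results

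Section 2 defines the system and shows that its zeros are generically nonsingular (Proposition 2). Section 3 lifts each minimizer to a zero (Lemma 4). Part 1 follows in Section 4 (Theorem 5), where we also identify our output with Naldi's (Proposition 6). Section 5 proves parts 2 and 3 (Proposition 7, Lemma 8 and Theorem 10). The appendix makes the logarithmic factors in the standard routines explicit.

## 2. Preliminaries

### 2.1. General notation

We write $\mathbb S_k$ for the space of symmetric $k\times k$ matrices, $\langle M,M'\rangle=\operatorname{tr}(M^TM')$, and $\mathsf Z(F)$ for the complex zero set of a polynomial system $F$. We call $F$ *regular* if its Jacobian matrix $DF$ has full row rank at every point of $\mathsf Z(F)$. The zeros of a regular square system are isolated, hence finite in number. Two classical facts are used.

**Weak transversality** (Safey El Din and Schost, 2017, Proposition B.3). If a system $F(z,w)$ is regular in the variables $(z,w)$, then $F(\cdot,w)$ is regular for all $w$ in a non-empty Zariski open set.

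**Bézout bound** (Morgan and Sommese, 1987). Consider $N=N_1+N_2+N_3$ forms on $\mathbb P^{N_1}\times\mathbb P^{N_2}\times\mathbb P^{N_3}$, of multidegrees $(d_{i1},d_{i2},d_{i3})$. The number of their isolated common zeros is at most the coefficient of $s_1^{N_1}s_2^{N_2}s_3^{N_3}$ in
$$
\prod_{i=1}^N(d_{i1}s_1+d_{i2}s_2+d_{i3}s_3).\tag{1}
$$
By homogenization, any of the three factors may be an affine space.

### 2.2. Equations of the incidence varieties

Fix $p$, put $k=m-p$, and let $\iota\subset\{1,\dots,m\}$ have $k$ elements. Listing the indices in $\iota$ first, write
$$
A(x)=\begin{pmatrix}P&Q^T\\ Q&R\end{pmatrix},\qquad K=\begin{pmatrix}I_k\\ Y\end{pmatrix},
$$
where $P\in\mathbb S_k$, $R\in\mathbb S_p$, and $Y$ is a $p\times k$ matrix of unknowns. Every $k$-dimensional subspace of $\mathbb R^m$ or $\mathbb C^m$ is the column space of such a $K$, for some $\iota$. Define a system of $\gamma_p$ polynomials by
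$$
f_\iota(x,Y)=\Big(P+\tfrac12(Q^TY+Y^TQ),\ \ Q+RY\Big)\in\mathbb S_k\times\mathbb C^{p\times k}.
$$
If $Q+RY=0$, then $Q^TY=-Y^TRY$ is symmetric. Therefore
$$
f_\iota=0\iff A(x)K=0\iff A(x)=\begin{pmatrix}-Y&I_p\end{pmatrix}^TR\begin{pmatrix}-Y&I_p\end{pmatrix}.\tag{2}
$$
We call the pencil $A$ *regular* if $f_\iota$ is regular for every $\iota$.

**Proposition 1.** *The regular pencils contain a non-empty Zariski open set. Moreover, for arbitrary $A_1,\dots,A_n$, the pencil is regular for all $A_0$ in a non-empty Zariski open set.*

*Proof.* Let $P_0,Q_0$ be the blocks of $A_0$ corresponding to $P,Q$. The Jacobian matrix of $f_\iota$ with respect to $(P_0,Q_0)$ is block triangular, with identity blocks on the diagonal. Apply weak transversality with parameter $A$, or with parameter $A_0$, and intersect over $\iota$. ∎

### 2.3. Critical points

Let $T\in\mathbb S_k$ be a matrix of unknowns, and put $h_i(Y,T)=\langle A_i,KTK^T\rangle$. Our system is
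$$
F_\iota(x,Y,T)=(f_\iota,\ h_1-c_1,\dots,h_n-c_n).\tag{3}
$$
It has $\gamma_p+n$ equations in $n+pk+\kappa_p=n+\gamma_p$ unknowns. We call the pair $(A,c)$ *regular* if $A$ and all the systems $F_\iota$ are regular.

**Proposition 2.** *If $A$ is regular, then $(A,c)$ is regular for all $c$ in a non-empty Zariski open set. For a regular pair, each $\mathsf Z(F_\iota)$ is finite, and it is empty unless $\kappa_p\le n\le\gamma_p$.*

*Proof.* The Jacobian matrix of $F_\iota$ with respect to $((x,Y),c)$ is
$$
\begin{pmatrix}Df_\iota&0\\ *&-I_n\end{pmatrix}.
$$
It has full row rank at every zero, because $A$ is regular. Weak transversality with parameter $c$ gives the first claim. Finiteness follows because $F_\iota$ is square.

At a zero, the $\gamma_p$ polynomials $f_\iota$ in $n+pk$ unknowns have independent differentials, so $\kappa_p\le n$. The same holds for the $n$ polynomials $h_i$ in $\gamma_p$ unknowns, so $n\le\gamma_p$. ∎

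The conditions $\kappa_p\le n\le\gamma_p$ are Pataki's inequalities (see Nie et al., 2010, Proposition 5). They exclude $p=m$. Since $F_\emptyset=-c$, a regular pair has $c\ne0$.

## 3. From minimizers to algebraic equations

The first statement needs no assumption on the data.

**Theorem 3.** *Let $x^*$ be a local minimizer of $(\mathrm{SDP})_r$, and let $p=\operatorname{rank}A(x^*)$. Then $x^*$ is a local minimizer of $c^Tx$ on $\{x\in\mathbb R^n:\operatorname{rank}A(x)\le p\}$.*

*Proof.* For $x$ near $x^*$, the matrix $A(x)$ has at least $p$ positive eigenvalues. If its rank is at most $p$, the other eigenvalues vanish, so $x$ is feasible. ∎

**Lemma 4.** *Let $A$ be regular, and let $x^*$ and $p$ be as in Theorem 3. Then $F_\iota(x^*,Y^*,T)=0$ for some $\iota$ of size $m-p$ and some real $Y^*$ and $T$.*

*Proof.* Choose $\iota$ and a real $Y^*$ such that the columns of $K$ span $\ker A(x^*)$. By (2), the block $R$ of $A(x^*)$ has rank $p$, so it is invertible.

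By (2) and Theorem 3, $(x^*,Y^*)$ is a local minimizer of $c^Tx$ on the real zero set of $f_\iota$. Since $f_\iota$ is regular, there are Lagrange multipliers $T\in\mathbb S_k$ and $U\in\mathbb R^{p\times k}$ for which $(x^*,Y^*)$ is a critical point of
$$
c^Tx-\langle T,P+Q^TY\rangle-\langle U,Q+RY\rangle
=c^Tx-\Big\langle\begin{pmatrix}T\\U\end{pmatrix},A(x)K\Big\rangle .
$$
The derivative in $Y$ gives $0=QT+RU=R(U-Y^*T)$. Hence $U=Y^*T$, and the matrix of multipliers is $KT$. The derivative in $x_i$ now gives $c_i=\langle KT,A_iK\rangle=h_i(Y^*,T)$. ∎

## 4. The algorithm

### 4.1. Description

Two general routines are needed. **Solve** returns a rational parametrization of the zeros of a regular square system. **Merge** takes parametrizations of several finite sets, and returns one for the union of their projections to the $x$-space. Both are probabilistic: they are correct when their random choices avoid a proper algebraic subset.

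> **Algorithm.** Input: a regular rational pair $(A,c)$ and a rank bound $r$.
>
> 1. For each $p\le r$ with $\kappa_p\le n\le\gamma_p$, and each $\iota$ of size $m-p$, apply **Solve** to $F_\iota$.
> 2. Apply **Merge** to the results and return its output.

### 4.2. Correctness

Let $S_r\subset\mathbb C^n$ be the union of the projections of the sets $\mathsf Z(F_\iota)$ with $\#\iota\ge m-r$.

**Theorem 5.** *For a regular rational pair $(A,c)$, the set $S_r$ is finite, it contains every local minimizer of $(\mathrm{SDP})_r$, and the algorithm returns a rational parametrization of it.*

*Proof.* By Proposition 2, the sets $\mathsf Z(F_\iota)$ are finite, and those skipped in step 1 are empty. By Lemma 4, every local minimizer lies in $S_r$. ∎

Regular pairs are generic by Propositions 1 and 2, so part 1 is proved.

The rest of this section is needed only to recover the statement for Naldi's own procedure, SolveSDP. The identity
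$$
Q^TY-Y^TQ=(Q+RY)^TY-Y^T(Q+RY)
$$
shows that $f_\iota$ generates the same ideal as the entries of $A(x)K$. Regularity of $A$ is therefore the condition used in that paper: these ideals are radical, and their varieties are empty or smooth of the expected codimension.

SolveSDP projects Lagrange systems to the $x$-space, for $\#\iota\ge m-r$, and takes the union. After eliminating the multipliers of the identity block of $K$ and changing a sign, these systems read
$$
A(x)K=0,\qquad \begin{pmatrix}Q&R\end{pmatrix}Z=0,\qquad \langle Z,A_iK\rangle=c_i\quad(i=1,\dots,n),\tag{4}
$$
with $Z\in\mathbb C^{m\times k}$.

**Proposition 6.** *The union of the projections of the solution sets of (4) is $S_r$. Thus, for a regular pair, SolveSDP also returns $S_r$.*

*Proof.* A zero of $F_\iota$ gives a solution of (4) with $Z=KT$.

Conversely, take a solution of (4). The last $p$ rows of $A(x)Z$ vanish and $K^TA(x)Z=0$, so $A(x)Z=0$. The symmetric matrix $X=\frac12(ZK^T+KZ^T)$ thus satisfies $A(x)X=0$ and $\langle A_i,X\rangle=c_i$.

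Choose $\iota'$ and $Y'$ so that the corresponding matrix $K'$ spans the whole kernel of $A(x)$. Then $\#\iota'\ge m-r$. The columns of $X$ lie in this kernel and $X$ is symmetric, so $X=K'TK'^T$, where $T$ is the principal submatrix of $X$ indexed by $\iota'$. Hence $F_{\iota'}(x,Y',T)=0$. ∎

## 5. Complexity analysis

Throughout this section $(A,c)$ is regular. In the proofs we fix $p$ with $\kappa_p\le n\le\gamma_p$ and drop the subscript $p$.

### 5.1. Degree of the output

**Proposition 7.** *If $\#\iota=m-p$, then $F_\iota$ has at most $\eta_p$ zeros. Hence $\deg q=\#S_r\le\sum_{p\le r}\binom mp\eta_p$.*

*Proof.* As $c\ne0$, we may assume $c_1\ne0$. The $h_i$ are linear forms in $T$. So the zeros of $F_\iota$ correspond bijectively to the solutions $(x,Y,[T])\in\mathbb C^n\times\mathbb C^{pk}\times\mathbb P^{\kappa-1}$ of
$$
f_\iota=0,\qquad c_1h_i-c_ih_1=0\quad(i=2,\dots,n)
$$
at which $h_1\ne0$. These form a finite open subset of the solution set, so they are isolated. Their number is at most the coefficient of $s_1^ns_2^{pk}s_3^{\kappa-1}$ in $(s_1+s_2)^\gamma(2s_2+s_3)^{n-1}$, which is $\eta$. ∎

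Part 2 now follows from a comparison of binomial coefficients.

**Lemma 8.** *For every $p$, one has $\eta_p\le\theta_p$.*

*Proof.* For $0\le j\le n-\kappa$ we have $\kappa-1+j\le n$ and $\gamma-n+j\le pk$. Hence
$$
\begin{aligned}
\binom\gamma n\binom{n-1}{\kappa-1}\binom{n-\kappa}j
&=\binom\gamma n\binom{\kappa-1+j}{j}\binom{n-1}{\kappa-1+j}\\
&\le\binom\gamma n\binom nj\binom{n-1}{\kappa-1+j}\\
&=\binom\gamma{n-j}\binom{\gamma-n+j}j\binom{n-1}{\kappa-1+j}\\
&\le\binom\gamma{n-j}\binom{pk}j\binom{n-1}{\kappa-1+j}.
\end{aligned}
$$
Sum over $j$. ∎

### 5.2. Number of arithmetic operations

For a square system in three blocks of unknowns, let $B$ be the Bézout coefficient of (1). Let $B'$ be $B$ plus the $3N$ coefficients obtained by deleting one factor of (1) and lowering one of the exponents $N_1,N_2,N_3$ by one. This is the Bézout bound for the degree of the homotopy curve.

**Lemma 9.**

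*(a) Consider a regular square system of $N$ rational polynomials, with multidegree bounds satisfying $d_{i1}+d_{i2}+d_{i3}\le3$ and $B\ge1$. If it can be evaluated in $L$ operations, then **Solve** takes $O(N(L+N^2)BB'\log^3(2B'))$ operations.*

*(b) On non-empty sets of sizes $D_\alpha$, with sum $D$, **Merge** takes $O\big(n\sum_\alpha D_\alpha^2\log^3(2D_\alpha)+nD\log^3(2D)\big)$ operations.*

These routines are standard. With an unspecified power of the logarithm, (a) is a special case of Safey El Din and Schost (2018, Proposition 5). Part (b) is the trace construction of Rouillier (1999). The appendix proves both with the stated exponent.

**Theorem 10.** *The number of operations in $\mathbb Q$ performed by the algorithm is*
$$
O\Big(\sum_{p\le r}\binom mp\,n^4m^2\gamma_p^5\,\eta_p^2\Big).
$$

*Proof.* For $F_\iota$ we have $N=n+\gamma\le2\gamma\le2mk$ and $k^2\le2\kappa\le2n$. Forming $A(x)$, $f_\iota$, $KTK^T$ and the $h_i$ takes $O(nm^2)$ operations. Thus $L+N^2=O(nm^2)$.

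The product (1) is $(s_1+s_2)^\gamma(2s_2+s_3)^n$, and the blocks have sizes $n,pk,\kappa$. So
$$
B=2^{n-\kappa}\binom\gamma n\binom n\kappa\le n\eta .
$$
Each other non-zero coefficient counted in $B'$ is at most $2^{n-b}\binom\gamma a\binom nb$, where $(a,b)$ is $(n,\kappa)$, $(n-1,\kappa)$ or $(n,\kappa-1)$. Since $\binom\gamma{n-1}\le n\binom\gamma n$ and $\binom n{\kappa-1}\le n\binom n\kappa$, each is at most $2nB$. Therefore
$$
B'\le(1+6nN)B=O(n^2\gamma\eta),\qquad \log(2B')=O(\gamma).
$$
By Lemma 9(a), one call to **Solve** costs
$$
O(\gamma\cdot nm^2\cdot n\eta\cdot n^2\gamma\eta\cdot\gamma^3)=O(n^4m^2\gamma^5\eta^2).
$$

In Lemma 9(b) we have $D_\alpha\le\eta$ and $\log(2D)=O(m^2)$. So each $\iota$ contributes $O(n\gamma^3\eta^2+nm^6\eta)$ to the cost of **Merge**. This is within the same bound, because $\gamma\ge m$ for $p<m$. ∎

For $1\le p\le m-1$ we have $m\le2p(m-p)$. Lemma 8 then gives
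$$
n^4m^2\gamma_p^5\eta_p^2\le4\,(np(m-p)\gamma_p)^5\,\theta_p^2 .
$$
This also holds for $p=0$ with the reading of Section 1.1, and for $p=m$ because $\eta_m=0$. Part 3 follows.

## 6. Examples

For $p=m-1$, the matrix $K$ is a vector and $T$ is a scalar. System (3) becomes $A(x)K=0$, $T\,K^TA_iK=c_i$, and $\eta_p=2^{n-1}\binom mn$. The table compares the two bounds with the degrees reported in Naldi (2018, Table 1).

| $(m,n,p)$ | $\theta_p$ | $\eta_p$ | reported degree |
|---|---|---|---|
| $(3,3,2)$ | 16 | 4 | 4 |
| $(5,4,4)$ | 325 | 40 | 40 |
| $(6,3,5)$ | 230 | 80 | 80 |
| $(4,4,2)$ | 245 | 210 | 30 |
| $(4,7,2)$ | 3340 | 240 | 10 |

## 7. Final remarks

Only $A_0$ and $c$ need to be generic, so $A_1,\dots,A_n$ may have any prescribed structure. The output contains the local minimizers as well as the global ones.

The polynomial-time cases of Naldi (2018) can be seen in Theorem 10. For fixed $n$, the condition $\kappa_p\le n$ bounds $m-p$, so $\binom mp$ and $\eta_p$ are polynomial in $m$. For fixed $m$, no system remains to be solved once $n>\binom{m+1}2$.

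## Appendix. Logarithmic factors in the standard routines

This appendix is independent of semidefinite programming. Part (a) follows the symbolic homotopy method of Jeronimo et al. (2009) and Safey El Din and Schost (2018).

We use the following costs for univariate polynomials of degree at most $d$ (von zur Gathen and Gerhard, 2013, Chapters 8–11). Products and divisions take $O(d\log^2(2d))$ operations. Extended gcds, Padé approximants and Taylor shifts take $O(d\log^3(2d))$ operations.

*Proof of Lemma 9(a).* Call the system $F(z)$. Let $G_i$ be a product of generic rational affine forms, $d_{ij}$ of them in the $j$-th block. The system $G$ has exactly $B$ zeros, one for each way of selecting a factor of every $G_i$ with $N_j$ selections in block $j$. They are rational and nonsingular, and each is found by linear algebra.

They lift to zeros $z_1(\tau),\dots,z_B(\tau)\in\mathbb Q[[\tau]]^N$ of $H=(1-\tau)G+\tau F$. Newton iteration computes these modulo $\tau^{2B'+1}$ in $O(N(L+N^2)BB'\log^2(2B'))$ operations.

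By the Bézout bound, the $z_j$ are all the isolated zeros of $H$ over $\overline{\mathbb Q(\tau)}$. They thus form the generic fiber of the curve $\Gamma$ consisting of the one-dimensional components of $\mathsf Z(H)$ that dominate the $\tau$-line. The Bézout bound for the one-dimensional part of $\mathsf Z(H)$ gives $\deg\Gamma\le B'$ (Safey El Din and Schost, 2018, Proposition 3).

For indeterminates $u=(u_1,\dots,u_N)$, put
$$
\chi=\prod_j(t-u\cdot z_j),\qquad v_i=-\frac{\partial\chi}{\partial u_i},\qquad\text{so that}\qquad \frac{v_i}{\chi}=\sum_j\frac{z_{j,i}}{t-u\cdot z_j}.\tag{5}
$$
Then $\chi\in\mathbb Q(\tau)[t,u]$. Let $a(\tau)$ be the least common denominator of its coefficients. Over $\mathbb Q(u)$, the polynomial $a\chi$ is the reduced equation of the image of $\Gamma$ under $(\tau,z)\mapsto(\tau,u\cdot z)$. So its degree in $\tau$ is at most $B'$.

Now give $u$ a random rational value. The coefficients of $\chi$ and the $v_i$ are fractions in $\tau$ with numerator and denominator of degree at most $B'$. Compute their expansions by adding the fractions in (5) along a binary tree, using Kronecker substitution for products. Then recover them by Padé approximation. This takes $O(NBB'\log^3(2B'))$ operations.

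It remains to set $\tau=1$. View the $z_j$ as Puiseux series in $1-\tau$. The bounded ones tend to zeros of $F$. Each zero of $F$ is the limit of exactly one of them, since $F$ is regular. An unbounded one has a leading term $(1-\tau)^{-e_j}w_j$, with $e_j>0$ and $w_j\ne0$. Outside finitely many hyperplanes, $u$ separates the points of $\mathsf Z(F)$ and satisfies $u\cdot w_j\ne0$ for all these $j$.

Let $e$ be the sum of the $e_j$. By (5), $(1-\tau)^e\chi$ and $(1-\tau)^ev_i$ have limits $q$ and $q_i$ at $\tau=1$, with
$$
q=\beta\prod_{z\in\mathsf Z(F)}(t-u\cdot z),\qquad \frac{q_i}q=\beta_i+\sum_{z\in\mathsf Z(F)}\frac{z_i}{t-u\cdot z}
$$
for constants $\beta\ne0$ and $\beta_i$. In particular, $e$ is the largest order of a pole at $\tau=1$ among the coefficients of $\chi$. So $q$ and the $q_i$ are obtained by $O(NB)$ Taylor shifts. Taking residues shows that $(q,q',q_1,\dots,q_N)$ parametrizes $\mathsf Z(F)$. ∎

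*Proof of Lemma 9(b).* Let $Z_\alpha$ be the input sets, given as in (a), and let $S$ be the union of their projections. Choose a random linear form $\lambda(x)$, which we may assume injective on $S$. Put $x_0=1$.

The coordinate ring of $Z_\alpha$ is $\mathbb Q[t]$ modulo a polynomial of degree $D_\alpha$, and the parametrization expresses $x_1,\dots,x_n$ in this ring. Its trace is the linear form given by the Newton sums of that polynomial. For $0\le i\le n$,
$$
\sum_{z\in Z_\alpha}\frac{x_i(z)}{t-\lambda(x(z))}=\sum_{j\ge0}\operatorname{Tr}(x_i\lambda^j)\,t^{-j-1}.
$$
The first $2D_\alpha$ terms determine each of these fractions. They are therefore computed with $O(nD_\alpha)$ ring products and $n+1$ Padé approximations.

Adding over $\alpha$ along a binary tree and reducing takes $O(nD\log^3(2D))$ operations. It gives
$$
E_i=\sum_{x\in S}\frac{\nu_x\,x_i}{t-\lambda(x)},
$$
where the $\nu_x$ are positive integers. Write $E_0=q_0/q$ in lowest terms and put $q_i=qE_i$. Then $\deg q=\#S$, and comparing residues gives $x_i=q_i(\lambda(x))/q_0(\lambda(x))$ for every $x\in S$. ∎
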